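Claude

*Autonomous unpublished manuscript*

AMS subject classification: 60E15, 60G17, 62G30

# THE UPPER LINEAR BOUND FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF A REGRESSION DESIGN IN THE NON-I.I.D. CASE

ABSTRACT

Let $X_1,\dots,X_N$ be independent rv's with continuous df's, and attach to them fixed non-zero regression vectors $c_1,\dots,c_N$ spanning $\mathbb R^d$. Put $\mathbb F_N(x)=N^{-1}\sum c_nc_n^T1(X_n\le x)$ and $\bar F_N=E\mathbb F_N$. We determine for which designs van Zuylen's bound, $\mathbb F_N(x)\preceq\beta^{-1}\bar F_N(x)$ for all $x$, remains true in the positive semidefinite order.

In the i.i.d. case the bound has probability exactly $(1-\beta)^d$, for every design and every $0<\beta<1$. In the non-i.i.d. case its smallest probability is $\exp\{-(1+o(1))\beta D\}$ as $\beta\to0$, uniformly in $N$, $d$ and the design. Here $D\ge d$ is a geometric characteristic of the design.

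For unimodular designs $D<5d$. For the design of all non-zero 0–1 vectors, $D\sim d\log d$ as $d\to\infty$. For polynomial regression of fixed degree $d-1\ge1$ on $N\to\infty$ equidistant points, $D\sim d(d-1)\log N$. Thus even for a straight line no $\beta$ serves for all $N$ and all df's.

KEY WORDS & PHRASES: *Empirical distribution function, linear bounds, regression design, ballot theorem.*

## 1. NOTATION AND RESULTS

Throughout, $X_1,\dots,X_N$ are independent random variables (rv's) with continuous distribution functions (df's) $F_1,\dots,F_N$. A *design* is a sequence of non-random, non-zero vectors $c_1,\dots,c_N$ which spans $\mathbb R^d$. We write $C_n=c_nc_n^T$ and

$$\mathbb F_N(x)=N^{-1}\sum_{n=1}^NC_n1(X_n\le x),\qquad \bar F_N(x)=N^{-1}\sum_{n=1}^NC_nF_n(x).$$

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For $0<\beta<1$ let

$$E_\beta=\{\mathbb F_N(x)\preceq\beta^{-1}\bar F_N(x),\text{ for }x\in(-\infty,\infty)\},\qquad p(\beta)=\inf P(E_\beta),$$

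where the infimum is over all continuous $F_1,\dots,F_N$ and the design is fixed. On $E_\beta$ the linear bound holds at once for all weighted empirical df's with weights $(a^Tc_n)^2$, $a\in\mathbb R^d$. For $d=1$ and $c_n\equiv1$, part (a) of the theorem of VAN ZUYLEN [11] says that $p(\beta)\to1$ as $\beta\to0$, uniformly in $N$.

Consider a finite sequence $(n_1,t_1),\dots,(n_k,t_k)$ of indices, not necessarily distinct, and masses $t_j>0$. Call it *admissible* if

$$C_{n_j}\not\preceq\sum_{i\le j}t_iC_{n_i}\qquad\text{for }j=1,\dots,k.\tag{1.1}$$

Let $D$ be the supremum of $t_1+\dots+t_k$ over all admissible sequences. By (1.1) each index receives total mass less than 1. On the other hand, each vector of a basis can be given any mass less than 1. Hence $d\le D\le N$. In the case treated in [11], $D=1$.

THEOREM 1. *For every design,*

(a) $\quad p(\beta)\le e^{-\beta D}\quad$ *for $0<\beta<1$,*

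(b) $\quad p(\beta)\ge\exp\{-\beta D\,(1+75\sqrt{\beta\log(1/\beta)}\,)\}\quad$ *for $0<\beta\le1/16$.*

Let $\beta_\varepsilon=\sup\{\beta:p(\beta)\ge1-\varepsilon\}$. The two bounds combine as follows.

COROLLARY. *Fix $0<\varepsilon<1$. Then $\beta_\varepsilon$ is bounded away from zero on a class of designs if and only if $D$ is bounded on that class. Along any sequence of designs with $D\to\infty$ we have $D\beta_\varepsilon\to-\log(1-\varepsilon)$.*

For identically distributed observations only the dimension matters.

THEOREM 2. *If $F_1=\dots=F_N$, then $P(E_\beta)=(1-\beta)^d$ for every design and every $0<\beta<1$.*

For small $\beta$, therefore, the price of allowing different df's is the factor $D/d$. We evaluate it for three classical designs.

THEOREM 3.

(a) *Suppose that the design is unimodular, i.e. all non-zero determinants formed from $d$ of its vectors have the same absolute value. Then $d\le D<5d$.*

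(b) *Let $d\ge2$ be fixed and $c_n=(1,n,\dots,n^{d-1})^T$. Then $D\sim d(d-1)\log N$ as $N\to\infty$.*

(c) *Let the design consist of all non-zero vectors in $\{0,1\}^d$. Then $D\sim d\log d$ as $d\to\infty$.*

Part (a) covers one-way layouts, connected additive two-way layouts and connected paired comparison designs, with arbitrary replication. In (b) the corollary gives

$$\beta_\varepsilon\sim\frac{-\log(1-\varepsilon)}{d(d-1)\log N},$$

whereas in the i.i.d. case $\beta=1-(1-\varepsilon)^{1/d}$ suffices for all $N$. Applied to $-X_n$, the results bound the matrix $\sum C_n1(X_n\ge x)$ of the individuals at risk, which occurs in the regression model of AALEN [1].

We do not pursue the lower linear bound of [11], because a simple example shows that it deteriorates much faster. Take $c_n=(1,n)^T$ and $N\ge3$. Let $X_1,X_2$ be uniform on $(0,1)$, $X_N$ uniform on $(1,2)$ and the other rv's uniform on $(2,3)$. With probability $1/2$ we have $N\mathbb F_N(3/2)=C_1+C_2$, which is non-singular. Testing with $a^Tc_n=n-1$ shows that $\mathbb F_N(3/2)\succeq\beta\bar F_N(3/2)$ then requires $\beta<2(N-1)^{-2}$.

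For $d=1$ and $c_n\equiv1$, the bounds of [11] were improved in [12]. In that case BARBER & SAMWORTH [3] obtain $1-p(\beta)\le\beta+2\beta^2$, which has a smaller remainder than Theorem 1(b). Theorem 2 for $d=1$ is due to DANIELS [6] when the weights are equal, and is a form of the ballot theorem of TAKÁCS [10] when they are not. We have not found it, or the determinantal ballot theorem behind it (Lemma 3), in the literature for $d>1$.

Several of our tools have precedents. The number $D$ is a fractional, scale-free relative of the eluder dimension of RUSSO & VAN ROY [9]. The functions $\ell_n$ below are the online leverage scores of COHEN, MUSCO & PACHOCKI [5]. They control these scores by the growth of a determinant, an idea which we adapt in Section 4. They also find, up to constant factors and in the worst case over matrices, how many rows an online spectral approximation needs. Theorem 1 concerns each individual design and identifies the constant. Two-sided matrix barriers go back to [4], and the affine dependence of determinants on rank-one terms is central in [7]. A determinantal weight is used for matrix small-ball probabilities in [2]. For a single sum of positive semidefinite matrices with random signs, REIS & ROTHVOSS [8] show that positivity has probability at least $e^{-2d}$. None of these results is used in the proofs.

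The number $D$ enters the proof of Theorem 1(b) through the following lemma. Let $m_1,\dots,m_N$ be non-decreasing Lipschitz functions on $[0,T]$ which vanish at 0. For $\delta>0$ put

$$B(t)=\delta I+\sum_nm_n(t)C_n,\qquad \ell_n(t)=c_n^TB(t)^{-1}c_n.\tag{1.2}$$

LEMMA 1. *For each $y>0$ we have $\sum_n\int_0^T1(\ell_n>y)\,dm_n\le D/y$.*

PROOF. Since $\ell_n$ is non-increasing, the set $\{\ell_n>y\}$ is empty or an interval starting at 0. Choose $s_n$ in this set, and put $s_n=0$ if it is empty. Let $0=u_0<u_1<\dots<u_k$ be the distinct values among $0,s_1,\dots,s_N$. For $i=1,\dots,k$ in turn, list the pairs
$$\bigl(n,\;y\{m_n(u_i)-m_n(u_{i-1})\}\bigr)\quad\text{with }s_n\ge u_i,$$
omitting zero masses. Within the $i$-th group the running sum in (1.1) is $\preceq yB(u_i)$. Moreover $C_n\not\preceq yB(u_i)$, because $\ell_n(u_i)>y$. So the sequence is admissible and $y\sum m_n(s_n)\le D$. Now take the supremum over the $s_n$. □

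If $f$ is absolutely continuous and non-decreasing on $[0,1]$ with $f(0)=0$, the lemma and Fubini's theorem give

$$\sum_n\int_0^Tf(\min(\ell_n,1))\,dm_n\le D\int_0^1\frac{f'(y)}{y}\,dy.\tag{1.3}$$

## 2. PROOF OF THEOREM 1

(a): Take an admissible sequence $(n_j,t_j)$, $j\le k$, and let $\sigma_n<1$ be the total mass which it gives to $n$. Let $X_n$ have density $\beta t_j$ on $(j-1,j)$ for each $j$ with $n_j=n$, and density $1-\beta\sigma_n$ on $(k,k+1)$. Then

$$N\beta^{-1}\bar F_N(j)=\sum_{i\le j}t_iC_{n_i}\qquad\text{for }j=1,\dots,k.$$

If $X_{n_j}\in(j-1,j)$, then $N\mathbb F_N(j)\succeq C_{n_j}$, and $E_\beta$ fails by (1.1). Therefore

$$P(E_\beta)\le P(X_n>k\text{ for all }n)=\prod_n(1-\beta\sigma_n)\le\exp\Bigl(-\beta\sum_jt_j\Bigr).$$

Letting $\sum t_j$ tend to $D$ proves (a).

(b): We first treat Poisson processes.

LEMMA 2. *Let $\Pi_1,\dots,\Pi_N$ be independent Poisson processes of rate $\gamma$, where $0<\gamma\le1/9$, and let the $m_n$ be as in (1.2). Put $\Gamma=\log(1/\gamma)$ and $\eta=\frac12\sqrt{\gamma\Gamma}$. Then*

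$$P\Bigl(\sum_n\Pi_n(m_n(t))C_n\preceq\sum_nm_n(t)C_n,\text{ for }t\in[0,T]\Bigr)\ge e^{-\gamma D(1+60\eta)}.$$

PROOF. Put $\theta=\gamma/\eta$. The restriction on $\gamma$ gives

$$\Gamma>2,\qquad\gamma\Gamma\le\tfrac14,\qquad\gamma\le\eta\le\tfrac14,\qquad\tfrac12+\log(1/\eta)\le\Gamma.\tag{2.1}$$

Fix $\delta>0$. Call $n$ *heavy* at time $t$ if $\ell_n(t)>1-3\eta$, and *light* otherwise. This classification is not random. The process $K_n(t)=\Pi_n(m_n(t))$ jumps at rate $\gamma m_n'(t)$. Let $\Omega_0$ be the event that no $K_n$ jumps while $n$ is heavy. By Lemma 1,

$$P(\Omega_0)\ge\exp\{-\gamma D/(1-3\eta)\}\ge\exp\{-\gamma D(1+12\eta)\}.\tag{2.2}$$

We now replace the heavy jumps by their mean. Let $W_n(t)$ be the number of jumps of $K_n$ in $[0,t]$ at which $n$ is light, plus $\gamma\int_0^t1(n\text{ heavy})\,dm_n$. The processes $W_n$ are independent of $\Omega_0$, and $K_n\le W_n$ on $\Omega_0$. Define

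$$S(t)=\gamma\delta I+\sum_nW_n(t)C_n,\qquad R(t)=B(t)-S(t).$$

Let $\tau$ be the first time at which $R$ is not positive definite, with $\tau=\infty$ if there is none. Between jumps $R$ is non-decreasing, so a finite $\tau$ is a jump time. Put $Y(t)=0$ for $t\ge\tau$, and for $t<\tau$ put

$$Y=\left\{\frac{\det\bigl(R/(1-\gamma)\bigr)^{1-\gamma}\,\det(S/\gamma)^{\gamma}}{\det B}\right\}^{\theta}.$$

Then $Y(0)=1$. Since $B=R+S$ and $\log\det$ is concave, $0\le Y\le1$.

Fix $n$ and a time before $\tau$. Write $\ell=\ell_n$, $r=c_n^TR^{-1}c_n$ and $s=c_n^TS^{-1}c_n$. For positive definite $A$ one has $1/(c^TA^{-1}c)=\min\{a^TAa:a^Tc=1\}$. Hence

$$1/r+1/s\le1/\ell.\tag{2.3}$$

We shall combine this with the Cauchy–Schwarz inequality

$$(1-\gamma)^2u+\gamma^2v\ge(1/u+1/v)^{-1}\qquad(u,v>0).\tag{2.4}$$

Write the contribution of the index $n$ to the expected rate of change of $Y$ as $-Yg_nm_n'$. If $n$ is heavy, it adds $(1-\gamma)C_n\,dm_n$ to $R$ and $\gamma C_n\,dm_n$ to $S$. By (2.3) and (2.4),

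$$g_n=\theta\{\ell-(1-\gamma)^2r-\gamma^2s\}\le0.\tag{2.5}$$

If $n$ is light, it adds $C_n\,dm_n$ to $R$ between jumps. A jump transfers $C_n$ from $R$ to $S$, and so multiplies $Y$ by
$$J=(1-r)_+^{\theta(1-\gamma)}(1+s)^{\theta\gamma}.$$
This includes the jump at $\tau$, because $R-C_n$ is positive definite exactly when $r<1$. Thus

$$g_n=\theta\{\ell-(1-\gamma)r\}+\gamma(1-J).$$

We claim that for light $n$

$$g_n\le\theta f(\ell),\qquad\text{where }f(y)=\min(y^2,2\gamma y)+4\gamma\Gamma y^2.\tag{2.6}$$

If $r\ge1-\eta$, then $(1-\gamma)r\ge1-2\eta\ge\ell+\eta$, so that $g_n\le-\theta\eta+\gamma=0$.

If $r<1-\eta$, the power series of the logarithm and (2.1) give
$$-\log(1-r)\le r+r^2\{\tfrac12+\log(1/\eta)\}\le r+\Gamma r^2.$$
Together with $1-J\le-\log J$, this yields

$$g_n/\theta\le\bigl[\ell-(1-\gamma)^2r-\gamma^2\log(1+s)\bigr]+\gamma\Gamma r^2.\tag{2.7}$$

For $r\ge2\ell$ the right-hand side is at most $r(\frac12-\frac{64}{81}+\frac14)<0$. For $r<2\ell$ its last term is at most $4\gamma\Gamma\ell^2$. The bracket is at most $2\gamma\ell$, since $r\ge\ell$ by (2.3). Further, $\log(1+s)\ge v$ with $v=s/(1+s)$, and $1/r+1/v\le1+1/\ell$. By (2.4) the bracket is therefore also at most $\ell-\ell/(1+\ell)\le\ell^2$. This proves (2.6).

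Put $h(t)=\theta\sum_n\int_0^tf(\min(\ell_n,1))\,dm_n$. From (1.3) and (2.1),

$$h(T)\le\theta D\{4\gamma+2\gamma\log(1/(2\gamma))+8\gamma\Gamma\}\le12\,\theta\gamma\Gamma D=48\gamma\eta D.$$

The jumps of $e^hY$ are bounded and occur at a bounded rate. Hence their compensated sum $M$ is a martingale with mean zero, and

$$e^{h(T)}Y(T)=1+M(T)+\int_0^{T\wedge\tau}e^hY\Bigl(h'-\sum_ng_nm_n'\Bigr)dt.$$

The integrand is non-negative by (2.5) and (2.6). Consequently

$$P(\tau>T)\ge EY(T)\ge e^{-h(T)}\ge e^{-48\gamma\eta D}.\tag{2.8}$$

The events $\Omega_0$ and $\{\tau>T\}$ are independent. On their intersection,
$$\sum_nK_nC_n\preceq S\preceq\delta I+\sum_nm_nC_n$$
throughout $[0,T]$. Multiply (2.2) by (2.8) and let $\delta\downarrow0$. □

We return to the sample. Let $b=\sqrt\beta\le1/4$ and $\gamma=\beta(1-b)^{-2}$, so that $\gamma\le1/9$. Define

$$\mu_n(x)=-\gamma^{-1}\log\{1-\min(F_n(x),b)\}.$$

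Since $-\log(1-u)\le u/(1-b)$ for $0\le u\le b$, we have $\mu_n\le(1-b)\beta^{-1}\min(F_n,b)$. We may take $X_n=F_n^{-1}(1-e^{-\gamma T_n})$, where $T_n$ is the first jump time of $\Pi_n$ and $F_n^{-1}$ is the quantile function.

If $F_n(x)\le b$, then $\mu_n(x)\le\beta^{-1}F_n(x)$ and
$$1(X_n\le x)=1(T_n\le\mu_n(x))\le\Pi_n(\mu_n(x)).$$
If $F_n(x)>b$, then $\mu_n(x)\le b/\beta-1\le\beta^{-1}F_n(x)-1$. In both cases

$$\beta^{-1}F_n(x)-1(X_n\le x)\ge\mu_n(x)-\Pi_n(\mu_n(x)).\tag{2.9}$$

The function $t(x)=\sum_n\mu_n(x)$ rises continuously from 0 to a finite limit $T$, and its increments dominate those of each $\mu_n$. Hence $\mu_n(x)=m_n(t(x))$ for functions $m_n$ as in (1.2). Multiplying (2.9) by $C_n$, summing over $n$ and applying Lemma 2, we obtain $P(E_\beta)\ge e^{-\gamma D(1+60\eta)}$.

Finally, let $w=\sqrt{\beta\log(1/\beta)}$. Then $\gamma\le\beta(1+4b)\le\beta(1+3w)$. Since $\beta\le\gamma\le16\beta/9$, also $60\gamma\eta\le30(16/9)^{3/2}\beta w\le72\beta w$. Adding these estimates gives (b).

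## 3. PROOF OF THEOREM 2

The theorem is a special case of a ballot theorem for matrices.

LEMMA 3. *Let $v_1,\dots,v_N$ be non-zero vectors in $\mathbb R^d$ with $Q=\sum v_nv_n^T\preceq I$. Let $U_1,\dots,U_N$ be independent and uniform on $(0,1)$. Then*

$$P\Bigl(\sum_nv_nv_n^T1(U_n\le t)\preceq tI,\text{ for }t\in[0,1]\Bigr)=\det(I-Q).\tag{3.1}$$

PROOF. We use induction on $N$. For $N=0$ both sides equal 1. For $N\ge1$ let $\chi(u)=\det(uI-Q)$, and let $u_0\in(0,1]$ be the largest eigenvalue of $Q$.

Condition on $U_n=u$ being the largest observation. The event in (3.1) is impossible if $u<u_0$. If $u>u_0$, the required inequality holds for all $t\ge u$. The rv's $U_i/u$, $i\ne n$, are then independent and uniform. The induction hypothesis, applied to the vectors $v_i/\sqrt u$, gives the conditional probability

$$u^{-d}\det(uI-Q+v_nv_n^T)=u^{-d}\chi(u)\{1+v_n^T(uI-Q)^{-1}v_n\}.$$

Now
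$$\sum_nv_n^T(uI-Q)^{-1}v_n=\operatorname{tr}\{Q(uI-Q)^{-1}\}=u\chi'(u)/\chi(u)-d.$$
The probability in (3.1) therefore equals

$$\int_{u_0}^1u^{N-1-d}\{(N-d)\chi(u)+u\chi'(u)\}\,du=\Bigl[u^{N-d}\chi(u)\Bigr]_{u_0}^1=\chi(1).\qquad\square$$

If the $X_n$ have the common continuous df $F$, we may write $X_n=F^{-1}(U_n)$. Then $X_n\le x$ exactly when $U_n\le F(x)$, and $F$ takes every value in $(0,1)$. Choose $v_n=\beta^{1/2}(\sum_iC_i)^{-1/2}c_n$. The event in (3.1) is then $E_\beta$, and $Q=\beta I$. This proves Theorem 2.

## 4. PROOF OF THEOREM 3

All three upper bounds come from one inequality. Among the non-zero determinants formed from $d$ design vectors, let $\kappa$ be the ratio of the largest absolute value to the smallest.

LEMMA 4. *If $z=D/d\ge2$, then*

$$z\le2+2d^{-1}\log\kappa+\log\{z(z-1)\}.\tag{4.1}$$

PROOF. Let $L$ run through the index sets whose vectors are linearly independent, including the empty set. Let $G_L$ be the Gram determinant, with $G_\emptyset=1$. For a subspace $V$ spanned by such a set, let $G(V)$ be the least $G_L$ among the sets $L$ spanning $V$. For these sets put $w_L=G_L/G(V)$.

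Adjoining a vector $c_n\notin V$ multiplies $G_L$ by the squared distance from $c_n$ to $V$. This factor is the same for all $L$ spanning $V$. It follows that

$$w_L\le w_{L\cup\{n\}}\qquad\text{if }c_n\notin V.\tag{4.2}$$

Extending $L$ to a basis shows that $w_L\le\kappa^2$. For $m\in[0,\infty)^N$ define

$$Z(m)=\sum_Lw_L\prod_{i\in L}m_i=\sum_VZ_V(m),$$

where $Z_V$ collects the sets spanning $V$. By the Cauchy–Binet formula, $Z_V=\det A_V/G(V)$, where $A_V=\sum_{c_i\in V}m_iC_i$ is regarded as an operator on $V$.

Let $q\ge1$, write $\partial_n=\partial/\partial m_n$, and suppose that $qC_n\not\preceq\sum m_iC_i$. If $c_n\in V$ and $Z_V>0$, then $qC_n\not\preceq A_V$, so that
$$\partial_nZ_V=Z_V\,c_n^TA_V^{-1}c_n\ge Z_V/q.$$
Hence $\sum_{V\ni c_n}Z_V\le q\,\partial_nZ$. By (4.2), also $\sum_{V\not\ni c_n}Z_V\le\partial_nZ$. Together these give

$$\partial_n\log Z\ge1/(1+q).\tag{4.3}$$

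Take an admissible sequence of total mass $t$. Starting from $m=0$, where $Z=1$, increase $m_{n_j}$ continuously by $qt_j$ for $j=1,\dots,k$ in turn. By (1.1), inequality (4.3) holds with $n=n_j$ throughout step $j$. Thus

$$\frac{qt}{1+q}\le\log\Bigl\{\kappa^2\sum_{i=0}^d\frac{(qt)^i}{i!}\Bigr\}.$$

Let $t\to D$ and use $\sum_{i\le d}y^i/i!\le(ey/d)^d$, valid for $y\ge d$. The choice $q=z-1$ gives (4.1). □

(a): Here $\kappa=1$. The function $z-\log\{z(z-1)\}$ increases for $z\ge3$, and its value at 5 is $5-\log20>2$. Hence $z<5$.

(b): The Vandermonde determinants lie between 1 and $N^{d(d-1)/2}$ in absolute value. So (4.1) gives $D\le(1+o(1))\,d(d-1)\log N$.

For the opposite inequality put $\lambda=d(d-1)$. Let $H=(1/(i+j))_{i,j=1}^{d-1}$, the Gram matrix of $u,\dots,u^{d-1}$ for the measure $du/u$ on $(0,1)$. Let $\Delta=\operatorname{diag}(1,\dots,d-1)$, and let $\mathbf 1$ denote a vector of ones. Since $\Delta H+H\Delta=\mathbf 1\mathbf 1^T$, we have $\mathbf 1^TH^{-1}\mathbf 1=2\operatorname{tr}\Delta=\lambda$. The polynomial $\varphi(u)=\sum_{i=1}^{d-1}(H^{-1}\mathbf 1)_iu^i$ therefore satisfies

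$$\varphi(1)=\lambda,\qquad\int_0^1\varphi(u)^2\,\frac{du}u=\lambda.$$

Fix $0<\rho<\lambda$. By convergence of Riemann sums there is an $n_0$, not depending on $N$, such that

$$\sum_{i=1}^n\frac\rho i\,\varphi(i/n)^2<\varphi(1)^2\qquad\text{for }n\ge n_0.\tag{4.4}$$

For each $n$ there is a vector $a$ with $a^Tc_i=\varphi(i/n)$ for all $i$. Testing (1.1) with this vector and using (4.4), we see that the sequence $(n,\rho/n)$, $n=n_0,\dots,N$, is admissible. Its mass is $\rho\log N+O(1)$. Letting $\rho\uparrow\lambda$ proves (b).

(c): The determinants are integers, so Hadamard's inequality gives $\kappa\le d^{d/2}$. By (4.1), $D\le(1+o(1))\,d\log d$.

For the opposite inequality, note that the projection onto $\mathbf 1^\perp$ of a design vector with $k$ ones has squared length $q_k=k(d-k)/d$. By permutation symmetry, for every unit vector $a\perp\mathbf 1$ the average of $(a^Tc)^2$ over these design vectors is $q_k/(d-1)$.

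Fix $0<\rho<1$. For $k=1,\dots,[d/2]$ in turn, divide the mass $\rho(d-1)(q_k-q_{k-1})/q_k$ equally among the vectors with $k$ ones. Throughout stage $k$ the running sum $A$ in (1.1) satisfies $a^TAa\le\rho q_k$ for all unit vectors $a\perp\mathbf 1$. If $a$ is the normalized projection of the current vector $c$, then $(a^Tc)^2=q_k$. Hence the sequence is admissible. Letting $\rho\uparrow1$, we obtain

$$D\ge(d-1)\sum_{k=1}^{[d/2]}\frac{d-2k+1}{k(d-k)}\ge(d-1)\sum_{k=1}^{[d/2]}\Bigl(\frac1k-\frac1{d-k}\Bigr)\ge(d-1)\{\log(d/2)-1\},$$

which completes the proof of (c).
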